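\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\LDim}{\operatorname{LDim}}
\newcommand{\VCdim}{\operatorname{VCdim}}

\title{Private Learning of Littlestone Classes by Counting Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary concept class can be learned under approximate differential
privacy exactly when its Littlestone dimension $d$ is finite.
Moran and Yan (2026) lowered the number of examples known to suffice from
$\widetilde O(d^5)$ to $O(d\log d)$, using a model-theoretic rank and a
counting argument based on majority votes. We give a short elementary
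proof of their theorem, with the same dependence on every parameter.

We keep the outline of their learner, but rank a predictor by the length
of the longest run of mistakes it can force on a fixed online learner.
One inequality, proved by induction along such runs, then gives both
privacy and accuracy. The only outside ingredients are Littlestone's
mistake bound and the VC generalization bound.
\end{abstract}

\section{Introduction}

How many examples does it take to learn a binary concept class? In the
PAC model the answer is governed by the VC dimension~\cite{VC,BEHW}.
Private PAC learning~\cite{KLNRS} asks the same question of
differentially private learners~\cite{DMNS,DKMMN}, whose output
distribution may depend only weakly on any one example.

Under pure privacy, the sample complexity is determined by the
representation dimension~\cite{BNS} and attained by the exponential
mechanism~\cite{MT}. Under approximate privacy, the learnable classes are
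those of finite Littlestone dimension~\cite{ALMM,BLM,ALBMM}, that is,
those which an online learner can learn with a bounded number of
mistakes~\cite{Lit}. For a class of Littlestone dimension $d$, the first
bound on the sample size was doubly exponential~\cite{BLM}. It was
followed by $\widetilde O(d^6)$~\cite{GGKM}, by
$\widetilde O(d^5)$~\cite{Lyu}, and finally by the $O(d\log d)$ bound of
Moran and Yan~\cite{MY}.

Stemmer and Tsfadia~\cite{ST} have since proved a matching lower bound of
$\Omega(d\log d)$, for an additive privacy parameter that is polynomially
small in the sample size. In that regime, and at fixed accuracy and
confidence, Dharangutte and Sanyal~\cite{DS} and Yu, Deng, and
Liu~\cite{YDL} characterize the sample complexity of each class by new
combinatorial parameters. The former recover $O(d\log d)$ from a bound on
their parameter, with a constant that depends on the accuracy. The latter
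bound their parameter by invoking the theorem of Moran and Yan.

We give a simpler proof of that theorem in its full quantitative form
(Theorem~\ref{thm:main}). The design of the learner comes
from~\cite{MY}: select candidates greedily in order of rank, and run an
exponential mechanism biased by the rank. Our proof differs in two
ingredients. The first is the rank, which we read off from an online
learner, so that the properties we need of it take three lines to prove
(Lemma~\ref{lem:longest}). The second is a Kraft-type inequality for the
candidates (Lemma~\ref{lem:weight}), which replaces all the dimension
estimates, majority arguments, and candidate counts of~\cite{MY}.
Section~\ref{sec:comparison} compares the two proofs.

\section{Main Results}
\label{sec:results}

We write $\alpha,\beta\in(0,1)$ for the error and the failure probability
of a learner, and $\varepsilon\in(0,1]$, $\delta\in(0,1)$ for its privacy
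parameters. A \emph{predictor} is any function $h:\cX\to\{0,1\}$, a
\emph{sample} is a finite sequence $S$ of labeled points, and $\ell_S(h)$
is the number of entries of $S$ that $h$ mislabels. The other standard
notions are recalled in Section~\ref{sec:prelim}. As in~\cite{MY},
learning is realizable and may be improper, and running time is not
considered.

\subsection{The Nearly Linear Bound}

\begin{theorem}[Moran and Yan {\cite[Theorem~1]{MY}}]
\label{thm:main}
Every class $\cH\subseteq\{0,1\}^{\cX}$ of finite Littlestone dimension
$d\ge1$ has an $(\varepsilon,\delta)$-differentially private
$(\alpha,\beta)$-PAC learner that uses
\[
O\!\left(\frac{d\log\frac{ed}{\alpha\varepsilon\delta}+\log\frac1\beta}
{\alpha\varepsilon}\right)
\]
examples.
\end{theorem}

We prove this in Section~\ref{sec:application}. The implied constant is
universal. The factor $e$ only keeps the logarithm away from zero, and it
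also appears in the explicit bound of~\cite[Section~7.4]{MY}. Privacy
holds on all samples, of any length and whether realizable or not.

\subsection{An Exponential Mechanism Weighted by Mistakes}
\label{sec:mechanism}

\paragraph{Setup.}
Fix an integer $d\ge1$ and an \emph{online learner} $L$, by which we mean
any map from finite labeled sequences to predictors. A sequence
$\sigma=((x_1,y_1),\ldots,(x_t,y_t))$ is a \emph{mistake sequence} if $L$
errs at each of its steps:
\[
L\bigl((x_1,y_1),\ldots,(x_{i-1},y_{i-1})\bigr)(x_i)\ne y_i
\qquad(1\le i\le t).
\]
The empty sequence qualifies, and so does every prefix of a mistake
sequence. A predictor $h$ \emph{realizes} $\sigma$ if $h(x_i)=y_i$ for
all $i$. Let
\[
\cU=\{h\in\{0,1\}^{\cX}:
h\text{ realizes no mistake sequence of length }d+1\}.
\]
For each $h\in\cU$, fix in advance a longest mistake sequence $\sigma_h$
that $h$ realizes, and put
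\[
m(h)=|\sigma_h|\in\{0,\ldots,d\}.
\]
For $f,g\in\cU$, say that $g$ \emph{covers $f$ on $S$} if $f$ realizes
$\sigma_g$ and agrees with $g$ at every point of $S$. The
\emph{candidates} for $S$ are the members of the set $\cC(S)$ that
Algorithm~\ref{alg:main} builds greedily from this relation.

\begin{algorithm}[H]
\caption{Exponential mechanism weighted by mistakes}
\label{alg:main}
\begin{algorithmic}[1]
\Require Sample $S$; a fixed integer $n>d$; privacy parameters
$\varepsilon,\delta$.
\State Discard all entries of $S$ after the first $n$.
\State Set $\gamma\gets\delta/(36n)$ and $\cC(S)\gets\emptyset$.
\For{$j=0,1,\ldots,d$}
\State Add to $\cC(S)$ all $f\in\cU$ with $m(f)=j$ that no candidate from
an earlier round covers on $S$.
\EndFor
\State \Return $h\in\cC(S)$ with probability proportional to
$\gamma^{m(h)}e^{-\varepsilon\ell_S(h)/2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and empirical accuracy]
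\label{thm:mechanism}
Suppose that $\cU\ne\emptyset$. Then $\cC(S)$ is always finite and
nonempty, and Algorithm~\ref{alg:main} is
$(\varepsilon,\delta)$-differentially private. If $|S|\le n$, then with
probability at least $1-\beta$ its output $\widehat h$ satisfies
\begin{equation}
\ell_S(\widehat h)\le\min_{h\in\cU}\ell_S(h)
+\frac2\varepsilon\left[d\log\frac{36n}{\delta}+\log\frac2\beta\right].
\label{eq:utility}
\end{equation}
\end{theorem}

The proof, in Section~\ref{sec:proof}, uses nothing beyond the
definitions above. Theorem~\ref{thm:main} follows by choosing $L$ so that
$\cH\subseteq\cU$.

\section{Technical Overview}

This section explains the idea of the proof and where its parts come
from. The formal argument does not depend on it.

\subsection{Subspaces: Dimension as a Mistake Count}

Consider indicators of linear subspaces of dimension at most $d$, the
guiding example of~\cite{MY}. Let $L$ predict with the span of the
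positive examples seen so far. A longest mistake sequence for a subspace
$V$ is a basis of $V$, so $m(V)=\dim V$. The candidates are the subspaces
in the class that are spanned by sample points, and before the loss is
taken into account a candidate $V$ has weight $\gamma^{\dim V}$.

The threat to privacy is a subspace that is a candidate for a sample $S$
but not for a neighboring sample $T$. Such a subspace strictly contains a
candidate $V$ for $T$ with the same loss on $T$, namely the span of the
points of $T$ that lie in it. So it is enough to show that the candidates
for $S$ strictly containing $V$ weigh much less in total than $V$ does.
Each of them contains one of the at most $n$ subspaces
$\operatorname{span}(V\cup\{x\})$, where $x\notin V$ is a point of $S$.
Going up one dimension therefore offers at most $n$ choices and
multiplies the weight by $\gamma$. The total is $O(n\gamma)=O(\delta)$
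times the weight of $V$.

\subsection{Littlestone Classes: Branching on Mistakes}

In general, ``contains $V$'' becomes ``realizes the mistake sequence
$\sigma$,'' and $V$ itself becomes the prediction $L(\sigma)$. Going up
one dimension becomes forcing one more mistake. The domain may offer
infinitely many places to do this, but the greedy selection ensures that
$2n$ of them suffice: for every predictor $h$ there are at most $2n$
points that tell $h$ apart from all candidates other than $h$. With this
observation the computation for subspaces goes through.

\subsection{Relation to Earlier Proofs}
\label{sec:comparison}

\paragraph{What is kept.}
We owe to Moran and Yan~\cite{MY} the use of an enlarged output class, a
fixed short witness for each predictor, greedy selection in order of
rank, weights that are geometric in the rank, and the charging of a
disappearing candidate to one that covers it. Here $d-m(h)$ plays the
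role of their rank, and $\sigma_h$ that of their witness.

\paragraph{What is removed.}
Their rank is defined recursively through the Littlestone dimensions of
version spaces and is analyzed in eight lemmas
\cite[Lemmas~4--11]{MY}. Two of these, on witnesses and on coverage,
correspond to our Lemmas~\ref{lem:longest} and~\ref{lem:greedy}. The
other six bound the dimension of each rank level, globally and inside a
witness version space, extract good subfamilies, show that their
majorities raise the rank and avoid witnesses, and count the candidates.
Lemma~\ref{lem:weight} replaces all six. Because it bounds weight
directly, we also need no axioms on maps between candidate sets, no
summation over rank gaps, and no count of the labelings of the sample.
In exchange, our $\gamma$ depends on $n$, so the algorithm caps the length
of its input. This costs nothing in Theorem~\ref{thm:main}. We do not
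revisit their general structural mechanism or their sharper bound for
subspaces.

\paragraph{Older ideas.}
A sequence after which a learner can no longer be made to err is a close
relative of the locking sequences of Blum and Blum~\cite{BB}. Naming a
predictor by an online learner's mistakes is familiar from sample
compression~\cite{FW}, and forced mistakes were first used for private
learning by Bun, Livni, and Moran~\cite{BLM}. The set of $2n$ points
above is a specifying set in the sense of Heged\H{u}s~\cite{Heg}.
Searching such a set for a counterexample is a standard step in query
learning~\cite{Heg,HPRW}, and Chase and Freitag~\cite{CF} combine
certificates of this kind with Littlestone dimension.

\section{Technical Preliminaries}
\label{sec:prelim}

Logarithms are natural. We write $\sigma\circ(x,y)$ for the sequence
$\sigma$ with $(x,y)$ appended. A sum of nonnegative terms over a set not
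yet known to be finite means the supremum of its finite subsums.

\subsection{Learning and Privacy}

An $(\alpha,\beta)$-\emph{PAC learner} for $\cH$ receives independent
examples $(x,h_*(x))$, where the target $h_*\in\cH$ and the distribution
of $x$ are arbitrary. With probability at least $1-\beta$ it must return
a predictor $h$ whose \emph{error} $\Pr_x[h(x)\ne h_*(x)]$ is at most
$\alpha$. Like~\cite{MY}, we leave implicit the customary measurability
conditions in statements about random samples; they hold automatically
on countable domains.

Two samples are \emph{neighbors} if inserting one entry into one of them
gives the other. An algorithm $\mathcal A$ is
$(\varepsilon,\delta)$-\emph{differentially private} if
$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(T)\in E]+\delta$
for all neighbors $S,T$ and all events $E$. Our proof also covers
replacement of one entry, with the same parameters.

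\subsection{Dimensions, Mistake Bounds, and Generalization}

The VC dimension $\VCdim(\cH)$ is the largest size of a set on which
$\cH$ realizes all labelings. The Littlestone dimension $\LDim(\cH)$ is
the largest depth of a complete binary tree, with a point at each
internal node and labels $0,1$ on its two outgoing edges, such that each
root-to-leaf path is realized by a member of $\cH$. By convention
$\LDim(\emptyset)=-1$. We use two classical results, both only in
Section~\ref{sec:application}.

\begin{lemma}[Mistake bound \cite{Lit}]
\label{lem:soa}
If $\LDim(\cH)=d<\infty$, there is an online learner $L$ for which no
member of $\cH$ realizes a mistake sequence of length $d+1$.
\end{lemma}

\begin{proof}
Let $\cH_\sigma$ be the set of members of $\cH$ realizing $\sigma$, and
let $L(\sigma)(x)$ be the label $y$ maximizing
$\LDim(\cH_{\sigma\circ(x,y)})$, or $0$ in case of a tie. If
$\cH_\sigma\ne\emptyset$, the two labels cannot both preserve its
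dimension, since their trees could be joined under the root $x$. So each
mistake lowers the dimension until the class is empty, which takes at
most $d+1$ mistakes.
\end{proof}

\begin{lemma}[VC generalization \cite{BEHW}]
\label{lem:vc}
There is a universal constant $C_0$ with the following property. Let
$\VCdim(\mathcal G)\le d$ with $d\ge1$, and let $S$ consist of
$n\ge C_0\,(d\log(e/\alpha)+\log(1/\beta))/\alpha$ independent examples
from any distribution. Then the probability that some $h\in\mathcal G$
has $\ell_S(h)\le\alpha n/2$ and error greater than $\alpha$ is at most
$\beta$.
\end{lemma}

\section{Analysis of the Mechanism}
\label{sec:proof}

We use the notation of Section~\ref{sec:mechanism}. All samples in this
section have already been truncated to length at most $n$. Put
\[
\eta=4n\gamma=\delta/9.
\]

\subsection{Basic Properties of the Candidates}

\begin{lemma}[Longest mistake sequences]
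\label{lem:longest}
Let $g\in\cU$. Then $L(\sigma_g)=g$, and every other $f\in\cU$ that
realizes $\sigma_g$ has $m(f)>m(g)$.
\end{lemma}

\begin{proof}
If $f\in\cU$ realizes $\sigma_g$ and differs from $L(\sigma_g)$ at a point
$x$, then it realizes the mistake sequence $\sigma_g\circ(x,f(x))$, so
$m(f)>m(g)$. This is impossible for $f=g$. Hence $L(\sigma_g)=g$, and the
second claim follows.
\end{proof}

\begin{lemma}[Greedy selection]
\label{lem:greedy}
Every member of $\cU$ is covered on $S$ by a member of $\cC(S)$. No member
of $\cC(S)$ covers a different one on $S$.
\end{lemma}

\begin{proof}
A candidate covers itself, and a member of $\cU$ is left out only if a
candidate covers it. If a candidate $g$ covers $f\ne g$, then
$m(g)<m(f)$ by Lemma~\ref{lem:longest}, so $g$ was added in an earlier
round and $f$ was left out.
\end{proof}

\subsection{Weighing the Candidates}

For a mistake sequence $\sigma$, define
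\[
W_S(\sigma)=
\sum_{\substack{f\in\cC(S)\setminus\{L(\sigma)\}\\ f\text{ realizes }\sigma}}
\gamma^{m(f)}.
\]

\begin{lemma}[Weight inequality]
\label{lem:weight}
If $|S|\le n$, then $W_S(\sigma)\le\eta\,\gamma^{|\sigma|}$ for every
mistake sequence $\sigma$.
\end{lemma}

\begin{proof}
We use downward induction on $|\sigma|$. If $|\sigma|>d$, the sum is
empty. Otherwise let $h=L(\sigma)$. We first find a set $B$ of at most
$n+d+1\le2n$ points such that every candidate other than $h$ differs from
$h$ somewhere on $B$.
\begin{itemize}
\item If $h\notin\cU$, take the points of a mistake sequence of length
$d+1$ that $h$ realizes. No member of $\cU$ agrees with $h$ on all of
them.
\item If $h\in\cU$, let $g$ be a candidate covering $h$ on $S$. Take the
points of $S$, the points of $\sigma_g$, and, if $g\ne h$, one point where
$g$ and $h$ differ. A candidate that agrees with $h$ on $B$ is also
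covered by $g$, so it equals $g$ by Lemma~\ref{lem:greedy}. But $g$ agrees
with $h$ on $B$ only if $g=h$.
\end{itemize}
Thus each $f$ counted in $W_S(\sigma)$ realizes one of the mistake
sequences $\tau_x=\sigma\circ(x,1-h(x))$ with $x\in B$. Among the
candidates realizing $\tau_x$, those other than $L(\tau_x)$ have total
weight $W_S(\tau_x)\le\eta\gamma^{|\sigma|+1}$, by induction. If
$L(\tau_x)$ is itself a candidate realizing $\tau_x$, then
$m(L(\tau_x))\ge|\sigma|+1$, so it adds at most $\gamma^{|\sigma|+1}$.
Therefore
\[
W_S(\sigma)\le2n(1+\eta)\gamma^{|\sigma|+1}
\le4n\gamma\cdot\gamma^{|\sigma|}=\eta\,\gamma^{|\sigma|}.\qedhere
\]
\end{proof}

\subsection{Privacy and Utility}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism}]
Apply Lemma~\ref{lem:weight} to the empty sequence. The sum omits at most
one candidate, whose weight is at most $1$, so
\begin{equation}
\sum_{f\in\cC(S)}\gamma^{m(f)}\le1+\eta\le2.
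\label{eq:total}
\end{equation}
Each term is at least $\gamma^d$, so $\cC(S)$ is finite. It is nonempty by
Lemma~\ref{lem:greedy}. For $h\in\cU$ let
$w_S(h)=\gamma^{m(h)}e^{-\varepsilon\ell_S(h)/2}$, and extend $w_S$
additively to finite sets. With $Z_S=w_S(\cC(S))$, the output lies in a
set $E$ with probability $P_S(E)=w_S(E\cap\cC(S))/Z_S$.

\paragraph{Privacy.}
Let $S,T$ be the truncations of two neighboring inputs. One passes from
$S$ to $T$ by at most one insertion, which raises each loss by $0$ or $1$,
and at most one deletion, which lowers it by $0$ or $1$. Hence
$|\ell_S(h)-\ell_T(h)|\le1$ and $w_S(h)\le e^{\varepsilon/2}w_T(h)$ for
all $h\in\cU$.

Each $f\in\cC(S)\setminus\cC(T)$ is covered on $T$ by some $g\in\cC(T)$.
Then $\ell_T(f)=\ell_T(g)$. Moreover, $f$ realizes $\sigma_g$ and
$f\ne g=L(\sigma_g)$, so $f$ is counted in $W_S(\sigma_g)$. By
Lemma~\ref{lem:weight},
\[
w_T\bigl(\cC(S)\setminus\cC(T)\bigr)
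\le\sum_{g\in\cC(T)}e^{-\varepsilon\ell_T(g)/2}\,W_S(\sigma_g)
\le\eta\sum_{g\in\cC(T)}e^{-\varepsilon\ell_T(g)/2}\gamma^{m(g)}
=\eta Z_T.
\]
Consequently, for every $E$,
\begin{equation}
P_S(E)\,Z_S\le e^{\varepsilon/2}\,w_T(E\cap\cC(S))
\le e^{\varepsilon/2}\bigl(P_T(E)+\eta\bigr)Z_T.
\label{eq:compare}
\end{equation}
Exchanging $S$ and $T$ and taking $E=\cU$ gives
$Z_T\le e^{\varepsilon/2}(1+\eta)Z_S$. Substituting this
into~\eqref{eq:compare},
\[
P_S(E)\le e^\varepsilon(1+\eta)\bigl(P_T(E)+\eta\bigr)
\le e^\varepsilon P_T(E)+3e\eta
\le e^\varepsilon P_T(E)+\delta.
\]

\paragraph{Utility.}
Let $\ell_*=\min_{h\in\cU}\ell_S(h)$. A candidate covering a minimizer on
$S$ also has loss $\ell_*$, so $Z_S\ge\gamma^de^{-\varepsilon\ell_*/2}$.
By~\eqref{eq:total}, the candidates of loss greater than $\ell_*+a$
contribute at most $2e^{-\varepsilon(\ell_*+a)/2}$ to $Z_S$. Thus
\[
\Pr[\ell_S(\widehat h)>\ell_*+a]\le2\gamma^{-d}e^{-\varepsilon a/2}.
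\]
The right side equals $\beta$ for
$a=(2/\varepsilon)[d\log(1/\gamma)+\log(2/\beta)]$, which
is~\eqref{eq:utility}.
\end{proof}

\section{Application to Littlestone Classes}
\label{sec:application}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L$ from Lemma~\ref{lem:soa}, so that $\cH\subseteq\cU$. Any $d+1$
points can be labeled one after another against the predictions of $L$,
and no member of $\cU$ realizes the resulting labeling. Hence
$\VCdim(\cU)\le d$.

Run Algorithm~\ref{alg:main} with
\[
n=\left\lceil C\,
\frac{d\log\frac{ed}{\alpha\varepsilon\delta}+\log\frac1\beta}
{\alpha\varepsilon}\right\rceil,
\]
where the universal constant $C$ is large enough that $n>d$, that
Lemma~\ref{lem:vc} applies with failure probability $\beta/2$, and that
\[
\frac2\varepsilon\left[d\log\frac{288d}{\alpha\varepsilon\delta}
+\log\frac4\beta\right]\le\frac{\alpha n}{4}.
\]
The algorithm is $(\varepsilon,\delta)$-differentially private by
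Theorem~\ref{thm:mechanism}.

Now let $S$ consist of $n$ independent examples labeled by
$h_*\in\cH\subseteq\cU$, so that the minimum in~\eqref{eq:utility} is
zero. Since $\log u\le u$,
\[
d\log\frac{36n}{\delta}
=d\log\frac{\alpha\varepsilon n}{8d}
+d\log\frac{288d}{\alpha\varepsilon\delta}
\le\frac{\alpha\varepsilon n}{8}+d\log\frac{288d}{\alpha\varepsilon\delta}.
\]
So~\eqref{eq:utility}, with $\beta/2$ in place of $\beta$, gives
$\ell_S(\widehat h)\le\alpha n/4+\alpha n/4=\alpha n/2$ except with
probability $\beta/2$. By Lemma~\ref{lem:vc}, except with a further
probability $\beta/2$, every member of $\cU$ with so small a loss has
error at most $\alpha$. Hence $\widehat h$ has error at most $\alpha$
with probability at least $1-\beta$.
\end{proof}

\paragraph{AI disclosure.}
This proof and its exposition were produced by an AI model, starting from
the paper of Moran and Yan.

\end{document}
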